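\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{A Geometric Analysis of Neural Collapse\\ with Low-Dimensional Unconstrained Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimization landscape of the $K$-class unconstrained feature model, with cross-entropy loss and weight decay, when the feature dimension $d$ is smaller than $K$. Zhu et al.\ proved that every second-order critical point is a global minimizer when $d>K$, and Gu and Shen added the case $d=K$. We show that the statement holds for $d\ge K-1$ and, at any fixed nontrivial effective weight decay, fails at $d=K-2$ for all large $K$. Our main result is that it remains true up to a factor $1+\eps$ in \emph{exponentially smaller} dimension. With $d$ of order $\eps^{-1}\log K$, every second-order critical point has loss at most $1+\eps$ times that of the optimal Simplex Equiangular Tight Frame, and this order of $d$ is necessary. If the bias is not penalized, every critical point is self-dual in every dimension, and for small weight decay about $2\log(2K)$ dimensions force zero training error at all second-order critical points. Finally, for $K=2d$ we prove that the global minimizers are exactly the suitably scaled cross-polytopes.
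\end{abstract}

\section{Introduction}

Classifiers used in language modeling, retrieval and face recognition have far more classes than feature dimensions. The landscape theory of their last layer has been developed mostly under the opposite assumption. This paper asks how much of that theory survives in low dimension.

\paragraph{\emph{The Phenomenon: Neural Collapse.}}
Papyan, Han and Donoho \cite{PHD} observed that long training on balanced data produces the following structure.
\begin{itemize}
\item[(i)] \textbf{\emph{Variability Collapse:}} all samples of a class share one feature vector.
\item[(ii)] \textbf{\emph{Simplex Geometry:}} the centered class features are the vertices of a regular simplex, also called a Simplex Equiangular Tight Frame (ETF).
\item[(iii)] \textbf{\emph{Self-duality:}} the classifiers equal the centered class features up to a common scale.
\item[(iv)] \textbf{\emph{Nearest-center Decisions:}} the predicted class is the one with the closest class feature.
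\end{itemize}

\paragraph{\emph{The Model and Its Dimension Barrier.}}
The unconstrained feature model \cite{MPP,FHLS,LS} optimizes the last-layer features directly. For cross-entropy with weight decay, Zhu et al.\ \cite[Theorem 3.2]{Zhu} proved that when $d>K$ every critical point is a global minimizer or a strict saddle. Their escape direction uses a feature coordinate that the classifier does not occupy. For $d<K-1$ there may be no such coordinate, and the Simplex ETF does not fit in $\R^d$ at all.

\paragraph{Contributions of This Work.}
We keep the objective of \cite{Zhu} and remove the assumption on $d$. Table~\ref{tab} summarizes the results.
\begin{itemize}
\item \textbf{\emph{A Nearly Benign Landscape in Logarithmic Dimension.}} At fixed effective weight decay, every critical point is a strict saddle or has loss within a factor $1+O(\log K/d)$ of the Simplex ETF value. The resulting dimension $\eps^{-1}\log K$ has optimal order.
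\item \textbf{\emph{The Exact Threshold.}} The landscape is benign for $d\ge K-1$. For $d=K-2$ and large $K$ it has exponentially many spurious local minimizers.
\item \textbf{\emph{Collapse Below the Threshold.}} Properties (i) and (iii) hold at every critical point if the bias is not penalized. For $K=2d$ and any bias penalty, the cross-polytope takes the place of the simplex as the global minimizer.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Results for unconstrained features with cross-entropy. ``SOCP'' means second-order critical point.}\label{tab}
\begin{tabular}{l|l|l|l}
\hline
 & Regularizer & Dimension & Result\\ \hline
\cite{Zhu,Zhou,HL} & weight decay & $d>K$ & every SOCP is optimal\\
\cite{GS} & weight decay & $d=K$ & every SOCP is optimal\\
\cite{Jiang,Alcala} & unit spheres & $d<K-1$ & minimizers as the temperature tends to $0$\\ \hline
This paper & weight decay & $d\ge K-1$ & every SOCP is optimal; sharp\\
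 & & $d\gtrsim\eps^{-1}\log K$ & every SOCP is $(1+\eps)$-optimal\\
 & & $d=K/2$ & all global minimizers\\ \hline
\end{tabular}
\end{table}

\paragraph{Relationship to the Prior Arts.}
The theorem of \cite{Zhu} was extended to other losses by Zhou et al.\ \cite{Zhou} and to imbalanced classes by Hong and Ling \cite{HL}, in both cases for $d>K$. Gu and Shen \cite{GS} settled the case $d=K$, conjectured in \cite{Zhu}, by noting that the columns of the loss gradient sum to zero. To our knowledge $d\ge K$ is the best previous range for this objective. Two other lines of work are close to ours.
\begin{itemize}
\item \textbf{\emph{Collapse with Many Classes.}} With unit-norm features and classifiers, Jiang et al.\ \cite{Jiang} related minimizers to ``softmax codes'' in the zero-temperature limit. Alcala et al.\ \cite{Alcala} identified these codes for $d+2\le K\le2d$, proved their self-duality, and compared them with one another at positive temperature. The two unions of simplices compared in Appendix~\ref{app:sharp} are analogues of their high- and low-entropy codes. For pair energies on the sphere, unions of two orthogonal simplices occur as local minimizers in \cite{DM}, and the cross-polytope is universally optimal \cite{CK}. In our problem the norms and biases are free, and classifiers may differ from features.
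\item \textbf{\emph{Approximate Landscape Theorems.}} We take from Mei et al.\ \cite{MMMO} the idea of averaging the Hessian over all $d$ coordinates when none is unoccupied. It gives $O(1/d)$ optimality gaps for rank-$d$ factorizations of certain semidefinite programs; see also \cite{LMZ}. Those objectives are linear in the matrix variable. Here the main task is to bound the curvature of the softmax loss at an unknown critical point.
\end{itemize}

\paragraph{Notations and Organizations.}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\one$ for the all-ones vector, $e_k$ for a standard basis vector, and $C=I-\frac1K\one\one^\top$. Logarithms are natural. Section~\ref{sec:setup} sets up the problem, Section~\ref{sec:main} states the results, and Section~\ref{sec:concl} lists what remains open. All proofs are in the appendices.

\section{The Problem Setup}\label{sec:setup}

\subsection{Problem Formulation}
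There are $K\ge2$ classes with $n$ samples each. The variables are a classifier $W\in\R^{K\times d}$ with rows $w^k$, features $H=[h_{k,i}]\in\R^{d\times Kn}$, and a bias $b\in\R^K$. The objective of \cite{Zhu} is
\begin{equation}\label{eq:f}
f(W,H,b)=\frac1{Kn}\sum_{k=1}^K\sum_{i=1}^n\mathcal L_{\rm CE}(Wh_{k,i}+b,k)
+\frac{\lambda_W}2\|W\|^2+\frac{\lambda_H}2\|H\|^2+\frac{\lambda_b}2\|b\|^2,
\end{equation}
where $\mathcal L_{\rm CE}(z,k)=\log\sum_je^{z_j}-z_k$, $\lambda_W,\lambda_H>0$ and $\lambda_b\ge0$. A critical point is \emph{second-order critical} if its Hessian is positive semidefinite, and a \emph{strict saddle} otherwise. Local minimizers are second-order critical.

\subsection{The Simplex ETF Benchmark}
Define the \emph{effective weight decay}
\[
\lambda:=K\sqrt{n\lambda_W\lambda_H}.
\]
If $\lambda\ge1$, every critical point is a global minimizer with the same value as the origin (Appendix~\ref{app:basics}). \textbf{We assume $\lambda<1$ from now on.} Put
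\begin{equation}\label{eq:fstar}
c:=\log\Big(1+\frac{K(1-\lambda)}{\lambda}\Big),\qquad
f^\star:=-\log\Big(1-\lambda+\frac\lambda K\Big)+\lambda c\,\frac{K-1}{K}.
\end{equation}
This is the known value of the optimal Simplex ETF \cite{Zhu,HL}. In every dimension $f\ge f^\star$, with equality possible exactly when $d\ge K-1$ (Lemma~\ref{lem:gap}). Hence $f\le(1+\eps)f^\star$ implies $f\le(1+\eps)\min f$. For fixed $\lambda$ and $K\to\infty$ we have $f^\star=(1+o(1))\lambda\log K$.

\section{Main Theoretical Results}\label{sec:main}

\subsection{Global Optimality Conditions in Low Dimension}

\begin{theorem}[Collapse Without a Simplex]\label{thm:opt}\leavevmode
\begin{itemize}
\item[(a)] If $\lambda_b=0$, then for every $d$ every critical point of \eqref{eq:f} satisfies
\begin{equation}\label{eq:dual}
\sum_kw^k=0,\qquad h_{k,i}=\sqrt{\frac{\lambda_W}{n\lambda_H}}\;w^k\quad\text{for all }k,i.
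\end{equation}
\item[(b)] Let $K=2d$ and $\lambda_b\ge0$. Let $t$ be the unique positive solution of $2\sinh t=(1-\lambda)(K-2+2\cosh t)$. A point is a global minimizer of \eqref{eq:f} if and only if \eqref{eq:dual} holds, $b$ is a multiple of $\one$ with $\lambda_bb=0$, and the $w^k$ are the vertices of a regular cross-polytope with $\|w^k\|^2=t\sqrt{n\lambda_H/\lambda_W}$.
\end{itemize}
\end{theorem}

For (a), we express the failure of self-duality through the asymmetry of the matrix of predicted probabilities, and the two turn out to have opposite signs. For (b), a singular value inequality converts the rank constraint into an entrywise bound. The proofs are in Appendix~\ref{app:opt}.

\paragraph{Remark.} Part (b) holds for every $\lambda\in(0,1)$ and compares the cross-polytope with all configurations. It involves no zero-temperature limit.

\subsection{Characterizations of the Global Landscape}

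The following is our main result.

\begin{theorem}[Landscape in Every Dimension]\label{thm:main}
Let $(W,H,b)$ be a critical point of \eqref{eq:f} that is not a strict saddle.
\begin{itemize}
\item[(a)] If $d\ge K-1$, it is a global minimizer, and $f(W,H,b)=f^\star$.
\item[(b)] If $\lambda_b=0$ and $2\log(K/\lambda)<d\le K-1$, then
\[
f(W,H,b)\le\Big(1+\frac{K-1-d}{K-1}\cdot\frac{2\log(K/\lambda)}{d-2\log(K/\lambda)}\Big)f^\star .
\]
\item[(c)] For every $\lambda_b\ge0$ and every $d\ge1$,
\[
f(W,H,b)\le\Big(1+\frac{12\log K}{\lambda^6\,d}\Big)f^\star .
\]
\item[(d)] If $\lambda_b=0$ and $(1-2\lambda)d>2\log(2K)$, then every training sample is assigned to its own class with probability greater than $1/2$.
\end{itemize}
\end{theorem}

Convexity bounds $f-f^\star$ by the trace of the matrix of prediction residuals. Averaging the Hessian bounds this trace in terms of the softmax curvature divided by $d$. Entropy estimates then show that the curvature is only logarithmic in $K$. Details are in Appendix~\ref{app:main}.

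\paragraph{Remark.} Part (a) contains the cross-entropy landscape theorems of \cite{Zhu,GS} and is a short step beyond their arguments. The substance lies in (b)--(d).
\begin{itemize}
\item \textbf{Size of the Bounds.} Take $K=10^6$, $\lambda=0.01$ and $\lambda_b=0$. Earlier guarantees need $d\ge10^6$. By (b), at $d=1024$ every local minimizer is within $4\%$ of $f^\star$. By (d), at $d=30$ every local minimizer has zero training error.
\item \textbf{Closeness to Neural Collapse.} At a critical point with $f\le(1+\eps)f^\star$, the mean Kullback--Leibler divergence between the Simplex ETF predictions and the actual predictions is at most $\eps f^\star$, by Lemma~\ref{lem:gap}.
\end{itemize}

\subsection{Sharpness of the Dimension Requirements}

\begin{theorem}[Both Thresholds Are Sharp]\label{thm:sharp}
Fix $\lambda\in(0,1)$. The following hold uniformly in $n$ and $\lambda_b\ge0$.
\begin{itemize}
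\item[(a)] Let $K\ge K_0(\lambda)$ and $d=K-2$. For each partition of the classes into sets of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$, there is a local minimizer of \eqref{eq:f} whose classifiers form two mutually orthogonal regular simplices, one on each set. It is not global: as $K\to\infty$,
\[
f-\min f\ge\Big(\frac12-o(1)\Big)\frac{\log K}{K^2}\,f^\star .
\]
\item[(b)] Let $0<\eps\le(1-\lambda)/20$ and $K\ge K_1(\lambda,\eps)$. If $d\le\log K/(100\,\eps)$, then $\min f>(1+\eps)f^\star$.
\end{itemize}
\end{theorem}

The proof, in Appendix~\ref{app:sharp}, uses a direct Hessian estimate for (a) and a Welch bound of high order for (b).

\paragraph{Remark.} At $d=K-2$, Theorem~\ref{thm:main}(b) allows a relative gap of $(2+o(1))\log K/K^2$. So it is tight there within a factor of four.

\section{Conclusion}\label{sec:concl}

At fixed effective weight decay and large $K$, exact optimality of all second-order critical points extends down to $d=K-1$ and fails one dimension lower. Optimality within $1+\eps$ extends down to order $\eps^{-1}\log K$. We leave two questions open.

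\paragraph{Penalized Bias with Small Weight Decay.} The factor $\lambda^{-6}$ in Theorem~\ref{thm:main}(c) is not optimized. We do not know whether the logarithmic dependence on $1/\lambda$ in part (b) persists when $\lambda_b>0$.

\paragraph{Comparison Within a Fixed Dimension.} Theorem~\ref{thm:sharp}(b) concerns the benchmark $f^\star$. For $d\ll K$, local minimizers might be much closer to $\min f$ than to $f^\star$.

\appendix

\section{Basics}\label{app:basics}

We first reduce to one sample per class. Let $\mu=K\lambda_b$ and $\kappa=(\lambda_W/(n\lambda_H))^{1/4}$. For $U,V\in\R^{K\times d}$ with rows $u_k,v_k$, define
\[
F(U,V,b)=g(UV^\top+b\one^\top)+\frac\lambda2\big(\|U\|^2+\|V\|^2\big)+\frac\mu2\|b\|^2,
\qquad g(M)=\sum_k\mathcal L_{\rm CE}(Me_k,k).
\]

\begin{lemma}\label{lem:reduce}
Map $(W,H,b)$ to $(U,V,b)$ by $u_k=\kappa w^k$ and $v_k=\frac1{\kappa n}\sum_ih_{k,i}$. Call $H$ collapsed if $h_{k,i}$ does not depend on $i$. Then $Kf\ge F$, with equality exactly when $H$ is collapsed. Critical points of $f$ are collapsed and map to critical points of $F$, and the same holds for second-order critical points. The collapsed preimage of a local (global) minimizer of $F$ is a local (global) minimizer of $f$.
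\end{lemma}

\begin{proof}
For fixed $(W,b)$, the function $f$ is a sum of strictly convex functions of the individual $h_{k,i}$, identical within each class. So critical points are collapsed, and Jensen's inequality gives the comparison of $Kf$ and $F$. On the subspace of collapsed points the map is a linear isomorphism with $Kf=F$. The remaining claims follow.
\end{proof}

Throughout the appendices we write $F^\star=Kf^\star$, $L=\log K$, and
\[
Z=UV^\top,\quad M=Z+b\one^\top,\quad s_k=\log\sum_je^{M_{jk}},\quad \Pi_{jk}=e^{Z_{jk}+b_j-s_k},\quad G=I-\Pi .
\]
The columns $\pi_k$ of $\Pi$ are probability vectors, so $\one^\top G=0$. Since $\nabla g(M)=-G$, the critical point equations are
\begin{equation}\label{eq:crit}
GV=\lambda U,\qquad G^\top U=\lambda V,\qquad G\one=\mu b .
\end{equation}
In the direction $(A,B,\beta)$, with $D=AV^\top+UB^\top+\beta\one^\top$, the Hessian form of $F$ is
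\begin{equation}\label{eq:hess}
\mathcal H(A,B,\beta)=\mathcal V(D)-2\ip{G}{AB^\top}+\lambda\big(\|A\|^2+\|B\|^2\big)+\mu\|\beta\|^2,
\end{equation}
where $\mathcal V(D)=\sum_k\Var_{j\sim\pi_k}(D_{jk})$.

\begin{lemma}\label{lem:gap}
Let $\Pi^\star=I-\lambda C$, with columns $\pi_k^\star$. At every point,
\begin{equation}\label{eq:gap}
F-F^\star=\sum_k\KL(\pi_k^\star\,\|\,\pi_k)+\lambda\Big(\frac{\|U\|^2+\|V\|^2}2-\ip{C}{Z}\Big)+\frac\mu2\|b\|^2 .
\end{equation}
The middle term is nonnegative and vanishes exactly when $U=V=CU$. Thus $F\ge F^\star$. Equality holds exactly when $U=V$, $UU^\top=cC$, $b\in\R\one$ and $\mu b=0$.
\end{lemma}

\begin{proof}
By \eqref{eq:fstar}, the columnwise softmax of $cC$ is $\Pi^\star$, and $F^\star=g(cC)+\lambda c(K-1)$. Expanding the divergences gives
\[
\sum_k\KL(\pi_k^\star\|\pi_k)=g(M)-g(cC)+\lambda\ip{C}{M-cC}.
\]
As $\ip CM=\ip CZ$, this is \eqref{eq:gap}. Twice the bracket in \eqref{eq:gap} equals $\|C(U-V)\|^2+\|(I-C)U\|^2+\|(I-C)V\|^2$. If it vanishes, then $\Pi=\Pi^\star$ is equivalent to $Z+Cb\one^\top=cC$. Multiplying by $\one$ shows that this means $Cb=0$ and $Z=cC$.
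\end{proof}

\begin{lemma}\label{lem:crit}
Every critical point of $F$ satisfies $\one^\top U=0$, $\mu\one^\top b=0$, $U^\top U=V^\top V$, and
\begin{equation}\label{eq:trace}
F\le KL,\qquad F-F^\star\le c\,\big(\tr G-\lambda(K-1)\big).
\end{equation}
\end{lemma}

\begin{proof}
The first two identities follow from \eqref{eq:crit} and $\one^\top G=0$. As in \cite{Zhu}, $\lambda U^\top U=U^\top GV=\lambda V^\top V$. Also $\ip GM=\lambda\|U\|^2+\mu\|b\|^2$. By convexity of $g$, every $M'$ therefore satisfies
\[
F\le g(M)+\ip GM\le g(M')+\ip G{M'} .
\]
Take $M'=0$ and $M'=cC$, and use $\ip GC=\tr G$.
\end{proof}

The bound $F\le KL$ does not use $\lambda<1$. If $\lambda\ge1$, then $g(M)\ge KL-\ip CZ$ gives $F\ge KL$ everywhere. This proves the claim about that case in Section~\ref{sec:setup}.

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

By Lemmas~\ref{lem:reduce} and~\ref{lem:crit}, condition \eqref{eq:dual} at a critical point amounts to $U=V$.

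\subsection{Main Proof}

\paragraph{Part (a).}
Here $\mu=0$, so $G\one=0$ and $\Pi$ is doubly stochastic. Let $Y=U-V$, with rows $y_k$. By \eqref{eq:crit},
\[
\lambda\|Y\|^2=\ip{Y}{GV-G^\top U}=2\ip U{GV}-\ip U{GU}-\ip V{GV}.
\]
Adding $\ip Y{GY}=\frac12\sum_{j,k}\Pi_{jk}\|y_j-y_k\|^2\ge0$ gives
\[
\lambda\|Y\|^2\le\ip U{GV}-\ip V{GU}=-\sum_{j,k}\Pi_{jk}(Z_{jk}-Z_{kj}).
\]
Now $Z_{jk}-Z_{kj}=\log\Pi_{jk}-\log\Pi_{kj}-(b_j+s_j)+(b_k+s_k)$. The last two terms cancel in the sum because $\Pi$ is doubly stochastic. Hence
\[
\lambda\|Y\|^2\le-\frac12\sum_{j,k}(\Pi_{jk}-\Pi_{kj})(\log\Pi_{jk}-\log\Pi_{kj})\le0 .
\]
So $U=V$, and $\Pi$ is symmetric. For later use we record the consequence
\begin{equation}\label{eq:kernel}
\|u_j-u_k\|^2=Z_{jj}+Z_{kk}-Z_{jk}-Z_{kj}=\log\frac{\Pi_{jj}\Pi_{kk}}{\Pi_{jk}^2}.
\end{equation}

\paragraph{Part (b): the lower bound.}
The function $2\sinh t/(K-2+2\cosh t)$ increases strictly from $0$ to $1$, so $t$ is well defined. Let $S=K-2+2\cosh t$. The stated configurations have $F=K\log S-(1-\lambda)Kt$.

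Given any $(U,V,b)$, define $E_{jk}=\log(S\Pi_{jk})-t\delta_{jk}$. Then $C(E+tI)C=CZC$. Choose an orthonormal basis $q_0,\dots,q_{K-1}$ with $q_0=\one/\sqrt K$ such that the span of $q_1,\dots,q_d$ contains the columns of $CU$. Put $x_i=q_i^\top Eq_i$. Then $x_i=-t$ for $i>d$, and $\ip CZ=\sum_{i\ge1}(x_i+t)$. Since $g(M)=K\log S-Kt-\tr E$, the nonnegativity of the bracket in \eqref{eq:gap} gives
\begin{equation}\label{eq:o1}
F\ge K\log S-Kt+\lambda(K-1)t-\Big[x_0+(1-\lambda)\sum_{i\ge1}x_i\Big].
\end{equation}

Let $\varphi(x)=e^{-|x|}-1+|x|$, an even and strictly convex function. We have $e^x\ge1+x+\varphi(x)$, with equality exactly for $x\le0$. We also have $e^{t+x}\ge e^t(1+x)+\varphi(x)$, with equality exactly for $x=0$. Apply these to the off-diagonal and diagonal entries of $E$, and then use Lemma~\ref{lem:sv}:
\begin{equation}\label{eq:o2}
KS=\sum_{j,k}e^{E_{jk}+t\delta_{jk}}\ge K(K-1+e^t)+Kx_0+(e^t-1)\sum_{i\ge0}x_i+\sum_{i\ge0}\varphi(x_i).
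\end{equation}
Set $\bar x_i=t$ for $1\le i\le d$ and $\bar x_i=-t$ otherwise. As $K=2d$, the $\bar x_i$ sum to zero, and the right side of \eqref{eq:o2} equals $KS$ at $\bar x$. Bound $\varphi$ below by its tangents at $\bar x_i$, where $\varphi'(\pm t)=\pm(1-e^{-t})$. This yields
\[
0\ge S(x_0+t)+2\sinh t\sum_{i=1}^d(x_i-t)
=S\Big[(x_0-\bar x_0)+(1-\lambda)\sum_{i\ge1}(x_i-\bar x_i)\Big].
\]
So the bracket in \eqref{eq:o1} is at most its value at $\bar x$, which is $-\lambda t$. Thus $F\ge K\log S-(1-\lambda)Kt$.

\paragraph{Part (b): the equality case.}
At a minimizer all these inequalities are equalities. Hence $U=V=CU$, $\mu b=0$, $x=\bar x$ and $\sum_{j,k}\varphi(E_{jk})=K\varphi(t)$. Moreover $E$ has zero diagonal, nonpositive entries, and at most one nonzero entry in each column.

The column sums of $E$ have mean $x_0=-t$, so by strict convexity of $\varphi$ they all equal $-t$. Then $\|E\|^2=Kt^2=\sum_ix_i^2$. So $E$ is diagonal in the basis $(q_i)$, and in particular symmetric. It follows that $E=-tJ$, where $J$ is the adjacency matrix of a perfect matching. Therefore $UU^\top=C(E+tI)C=t(I-J)$, the Gram matrix of the stated cross-polytope. Finally $E+tI=Z$ means $b_j=s_k-\log S$ for all $j,k$, so $b\in\R\one$.\qed

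\subsection{Supporting Lemmas}

The following combines standard majorization arguments of Rotfel'd and Ky Fan type \cite{Bhatia}.

\begin{lemma}\label{lem:sv}
For every $E\in\R^{K\times K}$ and every orthonormal basis $(q_i)$,
\[
\sum_{j,k}\varphi(E_{jk})\ge\sum_i\varphi(q_i^\top Eq_i).
\]
If equality holds, each column of $E$ has at most one nonzero entry.
\end{lemma}

\begin{proof}
The function $\chi(s)=\varphi(\sqrt s)$ vanishes at $0$. It is strictly concave, since $\chi'(s)=(1-e^{-\sqrt s})/(2\sqrt s)$ is strictly decreasing. Thus $\sum_j\varphi(E_{jk})\ge\chi(\|Ee_k\|^2)$, strictly if column $k$ has two nonzero entries.

Let $E=\sum_l\sigma_ly_lz_l^\top$ be a full singular value decomposition. Then
\[
\|Ee_k\|^2=\sum_l\ip{e_k}{z_l}^2\sigma_l^2,\qquad
|q_i^\top Eq_i|\le\sum_l\frac{\ip{q_i}{y_l}^2+\ip{q_i}{z_l}^2}2\,\sigma_l .
\]
Both arrays of weights are doubly stochastic. Jensen's inequality for $\chi$ and for $\varphi$ gives $\sum_k\chi(\|Ee_k\|^2)\ge\sum_l\varphi(\sigma_l)\ge\sum_i\varphi(q_i^\top Eq_i)$.
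\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Main Proof}

By Lemma~\ref{lem:reduce} we may work with a second-order critical point $(U,V,b)$ of $F$. Since $F^\star\ge\lambda c(K-1)$, inequality \eqref{eq:trace} shows that for $\eps\ge0$,
\begin{equation}\label{eq:goal}
\tr G\le(1+\eps)\lambda(K-1)\quad\Longrightarrow\quad F\le(1+\eps)F^\star .
\end{equation}

\paragraph{Part (a).}
Suppose first that $\rank U<d$. This case is the argument of \cite{Zhu} and works for every $d$. As $U^\top U=V^\top V$, some unit vector $e$ satisfies $Ue=Ve=0$. For each unit $y$,
\[
0\le\mathcal H(ye^\top,ye^\top,0)=2\lambda-2y^\top Gy.
\]
Summing over an orthonormal basis of $\one^\perp$ gives $\tr G\le\lambda(K-1)$.

Otherwise $\rank U=d\ge K-1$, so the columns of $U$ span $\one^\perp$. By \eqref{eq:crit}, $GG^\top U=\lambda^2U$. Together with $G^\top\one=0$, this gives $GG^\top=\lambda^2C$. The singular values of $G$ therefore sum to $\lambda(K-1)$, and again $\tr G\le\lambda(K-1)$. In both cases $F=F^\star$.

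\paragraph{Parts (b) and (d).}
Now $\mu=0$, so $U=V$ and $G$ is symmetric by Appendix~\ref{app:opt}. Let $\gamma$ be the largest eigenvalue of $G$. Lemma~\ref{lem:gamma} states that
\begin{equation}\label{eq:gamma}
d\,(1-\lambda/\gamma)\le2\log(K/\gamma).
\end{equation}

For (b) we may assume $\rank U=d$ and $\gamma>\lambda$, since otherwise $\tr G\le\lambda(K-1)$. Because $GU=\lambda U$ and $G\one=0$,
\[
\tr G-\lambda(K-1)\le(K-1-d)(\gamma-\lambda).
\]
By \eqref{eq:gamma}, $1-\lambda/\gamma\le2\log(K/\lambda)/d$. Equivalently,
\[
\frac\gamma\lambda-1\le\frac{2\log(K/\lambda)}{d-2\log(K/\lambda)}.
\]
Now apply \eqref{eq:goal}.

For (d), if $\gamma\ge1/2$ then \eqref{eq:gamma} gives $d(1-2\lambda)\le2\log(2K)$, contrary to the hypothesis. So $\Pi_{kk}=1-G_{kk}\ge1-\gamma>1/2$ for all $k$.

\paragraph{Part (c).}
By (a) we may assume $d\le K-2$, so $K\ge3$ and $L\ge1$. Let $r=\Pi\one$. For $A=B=e_ie_l^\top$ and $\beta=0$ we have $D_{jk}=\delta_{ij}V_{kl}+\delta_{ik}U_{jl}$. The squares of this entry, summed over $i\le K$ and $l\le d$, total at most $2\|v_k\|^2+2\|u_j\|^2$. Sum $\mathcal H\ge0$ over these $Kd$ directions and bound variances by second moments:
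\[
d\,(\tr G-\lambda K)\le\|V\|^2+\sum_jr_j\|u_j\|^2\le\frac{6.5\,KL}{\lambda^5}.
\]
The last step uses $\lambda\|V\|^2\le F\le KL$ and Lemma~\ref{lem:rows}. Since $\lambda\le KL/(\lambda^5d)$ and $K\le\frac32(K-1)$,
\[
\tr G-\lambda(K-1)\le\frac{7.5\,KL}{\lambda^5d}\le\frac{12L}{\lambda^6d}\,\lambda(K-1).
\]
Now apply \eqref{eq:goal}.\qed

\subsection{Supporting Lemmas}

\begin{lemma}\label{lem:gamma}
If $\mu=0$, every second-order critical point satisfies \eqref{eq:gamma}.
\end{lemma}

\begin{proof}
We have $\gamma>0$ because $\tr G>0$. Let $y\perp\one$ be a unit eigenvector for $\gamma$. Then
\begin{equation}\label{eq:sums}
\sum_{j,k}\Pi_{jk}(y_j-y_k)^2=2\gamma,\qquad\sum_{j,k}(y_j-y_k)^2=2K .
\end{equation}
For $l\le d$ let $z=Ue_l$. Take $A=B=ye_l^\top$ and $\beta_j=-y_jz_j$. This choice of $\beta$ gives
\[
D_{jk}=y_kz_k-(y_j-y_k)(z_j-z_k).
\]
The first term is constant in each column and does not affect $\mathcal V(D)$. So $\mathcal H\ge0$ implies
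\[
2(\gamma-\lambda)\le\sum_{j,k}\Pi_{jk}(y_j-y_k)^2(z_j-z_k)^2.
\]
Sum over $l$, and use $\|u_j-u_k\|^2\le2\log(1/\Pi_{jk})$ from \eqref{eq:kernel}:
\[
d(\gamma-\lambda)\le\sum_{j,k}\Pi_{jk}(y_j-y_k)^2\log\frac1{\Pi_{jk}} .
\]
By \eqref{eq:sums}, the weights $\Pi_{jk}(y_j-y_k)^2/(2\gamma)$ sum to one. Jensen's inequality bounds the right side by $2\gamma\log(2K/(2\gamma))$.
\end{proof}

With a penalized bias, the rows of $\Pi$ need not sum to one. The next lemma shows that heavy rows cannot carry long classifiers.

\begin{lemma}\label{lem:rows}
For $K\ge3$ and $\mu\ge0$, every critical point satisfies $\sum_jr_j\|u_j\|^2\le5.5\,KL/\lambda^5$, where $r=\Pi\one$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:crit} gives $\|U\|^2=\|V\|^2\le KL/\lambda$. If $\mu=0$, then $r=\one$ and we are done. Let $\mu>0$. Then $r=\one-\mu b$ and $\one^\top b=0$. The columns of $M$ sum to zero, so $s_k\ge L$ by Jensen's inequality. Put $m=L+\max_jb_j$.

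\emph{Step 1: pointwise bounds.} Pair row $k$ of $G^\top U=\lambda V$ with $v_k$. Since the entropy of $\pi_k$ is at most $L$,
\[
\lambda\|v_k\|^2=\sum_j\Pi_{jk}\Big(\log\frac{\Pi_{kk}}{\Pi_{jk}}+b_j-b_k\Big)\le m-b_k .
\]
Pair row $j$ of $GV=\lambda U$ with $u_j$. Since $Z_{jk}\ge\log(K\Pi_{jk})-b_j$ and $\Pi_{jk}\log(K\Pi_{jk})\ge\Pi_{jk}-1/K$,
\[
\lambda\|u_j\|^2=\ip{u_j}{v_j}-\sum_k\Pi_{jk}Z_{jk}\le\ip{u_j}{v_j}+1-r_j+r_jb_j .
\]
With $\ip{u_j}{v_j}\le\frac\lambda2\|u_j\|^2+\frac1{2\lambda}\|v_j\|^2$, we obtain
\begin{equation}\label{eq:uj}
\lambda\|u_j\|^2\le\frac{m-b_j}{\lambda^2}+2(1-r_j)+2r_jb_j .
\end{equation}

\emph{Step 2: the largest bias.} Let $\bar s$ and $\bar v$ be the means of the $s_k$ and $v_k$. Then $\|\bar v\|^2\le L/\lambda$, and
\[
K\bar s=g(M)+\tr Z\le g(M)+\|U\|^2\le F/\lambda\le KL/\lambda.
\]
Choose $j$ with $b_j$ maximal. Then $b_j\ge0$ and $r_j\le1$. As $L\ge1$, \eqref{eq:uj} gives $\lambda\|u_j\|^2\le L/\lambda^2+2m$. By Jensen's inequality, $1\ge r_j\ge K\exp(\ip{u_j}{\bar v}+b_j-\bar s)$. Therefore
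\[
m\le\bar s+\frac\lambda4\|u_j\|^2+\frac1\lambda\|\bar v\|^2\le\frac L\lambda+\frac{5L}{4\lambda^2}+\frac m2,
\]
and so $m\le4.5\,L/\lambda^2$.

\emph{Step 3: summation.} If $r_j\ge\lambda^{-2}$, then $r_j>1$ and $b_j<0$, so \eqref{eq:uj} gives $\|u_j\|^2\le m/\lambda^3$. Since $\sum_jr_j=K$,
\[
\sum_jr_j\|u_j\|^2\le\frac{\|U\|^2}{\lambda^2}+\frac{Km}{\lambda^3}\le\frac{5.5\,KL}{\lambda^5}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Here $\lambda$ is fixed and $K\to\infty$. In part (a), implied constants depend only on $\lambda$. Let $\eta=c/K$. Since $c=L+O(1)$, we have $1/K=o(\eta)$ and $\eta^2=o(1/K)$.

Let the two blocks of the partition have sizes $p$ and $q$. Define $\sigma_j=\sqrt{q/p}$ on the first block and $\sigma_j=-\sqrt{p/q}$ on the second. As $|p-q|\le1$,
\begin{equation}\label{eq:sigma}
\sum_j\sigma_j=0,\qquad\sum_j\sigma_j^2=K,\qquad\sigma_j^2=1+O(1/K),\qquad\sum_j\sigma_j^3=O(1).
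\end{equation}
Let $a=\sigma/\sqrt K$ and $P=C-aa^\top$. Then $P$ is the projection, of rank $K-2$, onto the vectors that sum to zero on each block.

\subsection{Main Proof}

\paragraph{Part (a).}
Lemma~\ref{lem:exist} constructs a critical point of the stated shape, and Lemma~\ref{lem:local} shows that it is a local minimizer. It remains to compare values.

Let $\psi(z)=z-1-\log z\ge0$. The sum of divergences in \eqref{eq:gap} equals $\sum_{j,k}\Pi^\star_{jk}\psi(\Pi_{jk}/\Pi^\star_{jk})$. Keeping the off-diagonal terms and using Lemma~\ref{lem:exist}, the local minimizer satisfies
\[
F-F^\star\ge\frac\lambda K\sum_{j\ne k}\psi(1-\sigma_j\omega_k)=\Big(\frac12+o(1)\Big)\frac{\lambda c^2}K .
\]

For a competitor, take $b=0$ and $U=V$ with $UU^\top=\diag(2c\,C_2,\;c\,C_{K-2})$, where $C_m$ is the $m\times m$ centering matrix. This matrix has rank $K-2$, and only the divergences remain in \eqref{eq:gap}. If column $k$ of the logits equals $ce_k+\nu$ up to a multiple of $\one$, then
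\[
\KL(\pi_k^\star\|\pi_k)=\log\sum_j\Pi^\star_{jk}e^{\nu_j}-\sum_j\Pi^\star_{jk}\nu_j\le\sum_j\Pi^\star_{jk}(e^{\nu_j}-1-\nu_j).
\]
For $k\le2$ we have $\nu=-ce_{3-k}$, and the bound is at most $\lambda c/K$. For $k\ge3$ we have $\nu=\frac c{K-2}(e_1+e_2)$, and the bound is $O(\eta^2/K)$. Hence
\[
\min F-F^\star\le2\lambda c/K+O(\eta^2)=o(c^2/K).
\]
Subtract the two estimates, and use $F^\star=(1+o(1))\lambda KL$ and Lemma~\ref{lem:reduce}.

\paragraph{Part (b).}
As $F$ is nondecreasing in $\mu$, we may take $\mu=0$. A minimizer exists. Indeed, we may restrict to $b\perp\one$; on a sublevel set $U$ and $V$ are bounded, and then $g(M)\ge K\max_jb_j-\text{const}$ bounds $b$.

At a minimizer, $U=V$ and \eqref{eq:kernel} holds. Put $\ell_k=-\log\Pi_{kk}\ge0$ and $\alpha_k=\exp(-(\ell_k+\|u_k\|^2)/2)$. Then
\[
F=\sum_k\big(\ell_k+\lambda\|u_k\|^2\big),\qquad
K=\sum_{j,k}\alpha_j\alpha_ke^{\ip{u_j}{u_k}}=\sum_{m\ge0}\frac1{m!}\Big\|\sum_k\alpha_ku_k^{\otimes m}\Big\|^2 .
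\]
We use the terms $m=0$ and $m=2r$, where $r=\lceil\eps L\rceil$, as in the Welch bound \cite{Welch}. The matrix $\sum_k\alpha_ku_k^{\otimes r}(u_k^{\otimes r})^\top$ has squared norm at most $(2r)!\,K$ and rank at most $\binom{d+r-1}r\le(d+r)^r/r!$. So its trace is at most $\sqrt K\rho^r$, where $\rho^2=2r(d+r)$. Thus
\begin{equation}\label{eq:welch}
\sum_k\alpha_k\le\sqrt K,\qquad\sum_k\alpha_k\big(\|u_k\|^2/\rho\big)^r\le\sqrt K .
\end{equation}
The hypotheses give $\rho^2\le(0.025+o(1))L^2$, so $\rho\le L/(2e)$ for large $K$.

Call $k$ \emph{cheap} if $\ell_k+\lambda\|u_k\|^2\le(1+\frac32\eps)\lambda L$. There are two cases.
\begin{itemize}
\item If $k$ is cheap and $\|u_k\|^2<L/2$, then $\ell_k+\|u_k\|^2\le(1-\frac{1-\lambda}2+\frac32\eps)L\le(1-\frac\eps2)L$. So $\alpha_k\ge K^{-1/2+\eps/4}$.
\item If $k$ is cheap and $\|u_k\|^2\ge L/2$, then $\ell_k+\|u_k\|^2\le(1+\frac32\eps)L$ and $(\|u_k\|^2/\rho)^r\ge e^r\ge K^\eps$. So $\alpha_k(\|u_k\|^2/\rho)^r\ge K^{-1/2+\eps/4}$.
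\end{itemize}
By \eqref{eq:welch}, at most $2K^{1-\eps/4}$ classes are cheap. Hence $F\ge(1-o(1))(1+\frac32\eps)\lambda KL$, which exceeds $(1+\eps)F^\star$ for large $K$.\qed

\subsection{Supporting Lemmas}

\begin{lemma}\label{lem:exist}
Let $K$ be large, $d=K-2$ and $\mu\ge0$. There are a critical point $(X,X,b)$ of $F$, a number $x=(1+o(1))\eta$, and vectors $(c_k)$ and $(\omega_k)$ constant on each block, such that $c_k\ge Kx$, $\omega_k=x\sigma_k+O(\eta^3)$, and
\begin{equation}\label{eq:Pi}
XX^\top=P\diag(c_k),\qquad\Pi_{jk}=(1-\lambda)\delta_{jk}+\frac\lambda K(1-\sigma_j\omega_k).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Construction.} For $\omega_k\in(-\sqrt{q/p},\sqrt{p/q})$, formula \eqref{eq:Pi} defines a positive matrix $\Pi$ whose columns sum to one. Put
\[
c_k=\log\Big(1+\frac{K(1-\lambda)}{\lambda(1-\sigma_k\omega_k)}\Big),
\]
\[
\Phi_k(\omega_k)=\frac1K\sum_j\sigma_j\log\Pi_{jk}=\frac{\sigma_kc_k}K+\frac1K\sum_j\sigma_j\log(1-\sigma_j\omega_k).
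\]
The function $\Phi_k$ depends only on the block of $k$, and it decreases strictly from $+\infty$ to $-\infty$. For $\tau\in\R$ set $\omega_k=\Phi_k^{-1}(\tau)$. The mean $\bar\omega$ is continuous in $\tau$, positive as $\tau\to-\infty$, and negative as $\tau\to+\infty$. So we can choose $\tau$ with $\mu\tau=\lambda\bar\omega$.

Let $b=\tau\sigma$. The matrix $P\diag(c_k)$ is symmetric and positive semidefinite of rank $K-2$; write it as $XX^\top$. Column $k$ of the entrywise logarithm of $\Pi$ is $c_ke_k$ plus a block-constant vector. Its projection by $P$ is $c_kPe_k$, and its component along $\sigma$ is $\tau\sigma$. So $\Pi$ is the columnwise softmax of $XX^\top+b\one^\top$. Finally $G=\lambda C+\frac\lambda K\sigma\omega^\top$ satisfies $GX=G^\top X=\lambda X$ and $G\one=\lambda\bar\omega\sigma=\mu b$. These are the equations \eqref{eq:crit}.

\emph{Estimates.} For $|\omega_k|\le4\eta$, Taylor expansion and \eqref{eq:sigma} give $c_k=c+O(\eta)$ and
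\begin{equation}\label{eq:Phi}
\Phi_k(\omega_k)=\sigma_kc_k/K-\omega_k+O(\eta^3).
\end{equation}
We have $|\Phi_k(0)|\le2\eta$. If $|\tau|>2\eta$, every $\omega_k$ would have sign opposite to $\tau$, contradicting $\mu\tau=\lambda\bar\omega$. So $|\tau|\le2\eta$. By \eqref{eq:Phi}, $\Phi_k(4\eta)<-2\eta$ and $\Phi_k(-4\eta)>2\eta$. Hence $|\omega_k|\le4\eta$, and
\begin{equation}\label{eq:omega}
\omega_k=\sigma_kc_k/K-\tau+O(\eta^3).
\end{equation}

Let $\Delta$ be the absolute difference of the two values of $c_k$. Averaging \eqref{eq:omega} gives
\[
(1+\mu/\lambda)\tau=O(\Delta/K+\eta^3).
\]
Multiplying \eqref{eq:omega} by $\sigma_k$ gives $\sigma_k\omega_k=\eta+O(\eta^2+|\tau|)$. On $[-\frac12,\frac12]$, $c_k$ is a $2$-Lipschitz function of $\sigma_k\omega_k$, so $\Delta=O(\eta^2+|\tau|)$. Together these bounds give $\tau=O(\eta^3)$ and $\Delta=O(\eta^2)$. Take $x=\min_kc_k/K$.
\end{proof}

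\begin{lemma}\label{lem:local}
For large $K$, the critical point of Lemma~\ref{lem:exist} is a local minimizer of $F$.
\end{lemma}

\begin{proof}
Given $(A,B,\beta)$, put $\xi=A^\top a$, $\zeta=B^\top a$, $\xi_0=A^\top\one/\sqrt K$ and $\zeta_0=B^\top\one/\sqrt K$. Let $N$ be the sum of the squared norms of these four vectors.

\emph{Step 1: the bilinear term.} We have $G=\lambda C+\lambda x\,aa^\top+R$, where $R=\frac\lambda K\sigma(\omega-x\sigma)^\top$ satisfies $PR=RP=0$ and $\|R\|=O(\eta^3)$. So \eqref{eq:hess} becomes
\begin{equation}\label{eq:H1}
\begin{split}
\mathcal H={}&\mathcal V(D)+\mu\|\beta\|^2+\lambda\|P(A-B)\|^2\\
&+\lambda\big(\|\xi-\zeta\|^2+\|\xi_0\|^2+\|\zeta_0\|^2\big)-2\lambda x\ip\xi\zeta+O(\eta^3N).
\end{split}
\end{equation}

\emph{Step 2: the variance.} Let $y=X(\xi+\zeta)$ and $T=ay^\top+ya^\top$. Then $Py=y$, the rows and columns of $T$ sum to zero, and $\ip TD=\|y\|^2$. Subtract the $\pi_k$-mean from column $k$ of $D$ and apply Cauchy--Schwarz:
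\[
\|y\|^4\le\mathcal V(D)\sum_{j,k}\frac{T_{jk}^2}{\Pi_{jk}} .
\]
By Lemma~\ref{lem:exist}, $\lambda/(K\Pi_{jk})$ equals $1+x\sigma_j\sigma_k+O(\eta^2)$ for $j\ne k$, and is $O(1/K)$ for $j=k$. By \eqref{eq:sigma}, and since $y$ is orthogonal to block-constant vectors,
\[
\sum_{j,k}T_{jk}^2=2\|y\|^2,\qquad\sum_kT_{kk}^2=\Big(\frac4K+O(K^{-2})\Big)\|y\|^2,
\]
\[
\sum_{j,k}\sigma_j\sigma_kT_{jk}^2=2\Big(\sum_j\sigma_ja_j^2\Big)\Big(\sum_k\sigma_ky_k^2\Big)=O\big(\|y\|^2/K\big).
\]
Hence $\sum_{j,k}T_{jk}^2/\Pi_{jk}=\frac K\lambda\big(2-\frac4K+O(\eta^2)\big)\|y\|^2$. Now $\eta^2=o(1/K)$, and $\|y\|^2\ge Kx\|\xi+\zeta\|^2$ because the eigenvalues of $X^\top X$ are values of $c_k$. So for large $K$,
\[
\mathcal V(D)\ge\frac{\lambda x}2\Big(1+\frac1K\Big)\|\xi+\zeta\|^2 .
\]

\emph{Step 3: positivity.} Insert this in \eqref{eq:H1} and use $2\ip\xi\zeta\le\frac12\|\xi+\zeta\|^2$. Since $\eta^3=o(x/K)$,
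\[
\mathcal H\ge\lambda\|P(A-B)\|^2+\frac{\lambda x}{2K}N-O(\eta^3N)\ge\lambda\|P(A-B)\|^2+\frac{\lambda x}{4K}N\ge0 .
\]

\emph{Step 4: the kernel.} Suppose $\mathcal H=0$. Then $N=0$ and $PA=PB$, so $A=B=X\Omega$ for some $\Omega\in\R^{d\times d}$. By \eqref{eq:H1}, $\mu\beta=0$ and $\mathcal V(D)=0$. The latter means
\[
0=CD=X(\Omega+\Omega^\top)X^\top+C\beta\one^\top.
\]
Multiplying by $\one$ gives $C\beta=0$, and then $\Omega+\Omega^\top=0$.

The kernel of the Hessian is therefore tangent to the orbit of $(X,X,b)$ under the isometries $(U,V,b)\mapsto(UQ,VQ,b+\theta\one)$, where $Q$ is orthogonal and $\mu\theta=0$. These isometries preserve $F$. Given a nearby point, apply one that takes its nearest point on the orbit to $(X,X,b)$. The image is still nearby and lies in the normal space of the orbit at $(X,X,b)$. The Hessian is positive definite on that space, so $(X,X,b)$ is a local minimizer.
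\end{proof}

\end{document}
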